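\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}

\begin{document}

\title{A Fixed-Time Spectral Inequality on Engraved Boundary Patches\\ and One-Snapshot Observation of a Multi-dimensional Heat Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the unstable heat equation in a bounded $C^2$ domain of dimension $n\ge2$, with Neumann control and temperature measurement on an open boundary patch. The traces of the eigenfunctions on the patch can be linearly dependent, so the Lebeau--Robbiano spectral inequality has no fixed-time boundary version in general. We show that non-analytic patches can behave like interior sets. If the patch is nowhere real-analytic, then all the traces are linearly independent, and the temperature on the patch at one positive time determines the uncontrolled solution. If the patch carries an explicit engraving, then the spectral inequality holds on the patch. For frequencies up to $\sigma$, its constant is $\exp(C\sigma\log\sigma)$ for a $C^p$ engraving, $3\le p<\infty$, and $\exp(C\sigma\log^2\sigma)$ for a $C^\infty$ one. Every patch can be engraved by an arbitrarily $C^1$-small local modification. These bounds are optimal up to the logarithms, and they fail on patches compactly contained in an analytic part of the Neumann boundary. As applications we obtain a diagonal state feedback, a sampled observer and, on engraved patches, H\"older stability from one snapshot.
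\end{abstract}

\section{Introduction}

A heat equation with a source term has finitely many unstable modes. When it is controlled or observed on the boundary, these modes are reached only through the traces of their eigenfunctions. Barbu \cite{Barbu} gave a simple explicit stabilizer under the hypothesis that the traces (for Dirichlet control, the normal derivatives) are linearly independent. Later designs avoid this hypothesis. Feng, Lang and Liu \cite{FLL} treated simple eigenvalues by dynamics compensation. Meng and Feng \cite{MF} allowed multiple eigenvalues, by proving that the traces are independent within each single eigenspace. Neither work decides when the whole Gram matrix of the traces is invertible, or how large its inverse is.

For an open subset of the interior, both questions are answered by the Lebeau--Robbiano spectral inequality \cite{LR,LZ,JL}: a sum of eigenfunctions of frequency at most $\sigma$ is bounded by $e^{C\sigma}$ times its restriction. This inequality is closely tied to observation at one time \cite{PW} and to explicit rapid stabilization \cite{Xiang}, and it extends to some thin interior sets \cite{BM,GLMO}. On the boundary it is false in general. In a spherical shell, for instance, all radial eigenfunctions have constant traces on the outer sphere. The boundary spectral inequalities in the literature, including the recent ones in \cite{CLL,LLZ}, therefore observe an elliptic extension that depends on an additional variable. In this paper we find patches on which no additional variable is needed.

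Let $\Omega\subset\R^n$, $n\ge2$, be a bounded domain whose boundary $\Gamma$ is $C^2$. Let $\Gamma_0$ and $\Sigma$ be disjoint non-empty open subsets of $\Gamma$, and put $\Gamma_1=\Gamma\setminus\Gamma_0$. We take the system of \cite{MF}, with input and output restricted to the patch $\Sigma$:
\begin{equation}\label{sys}
\begin{cases}
w_t=\Delta w+\mu w&\text{in }\Omega\times(0,\infty),\\
w=0&\text{on }\Gamma_0\times(0,\infty),\\
\partial_\nu w=\mathbf 1_\Sigma\, u&\text{on }\Gamma_1\times(0,\infty),\\
y=w|_\Sigma .
\end{cases}
\end{equation}
Here $\mu>0$ and $\nu$ is the outward unit normal. Let $A$ be the self-adjoint operator in $L^2(\Omega)$ associated with the form $-\int_\Omega\nabla f\cdot\nabla g$ on $H^1_{\Gamma_0}(\Omega)=\{f\in H^1(\Omega):f|_{\Gamma_0}=0\}$. Let $\{\phi_j\}$ be an orthonormal basis of eigenfunctions, with eigenvalues $0>\lambda_1\ge\lambda_2\ge\cdots$. We write $B^*f=f|_\Sigma$ and
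\begin{equation}\label{K}
E_\sigma=\operatorname{span}\{\phi_j:-\lambda_j\le\sigma^2\},\qquad
K(\sigma)=\sup_{0\ne f\in E_\sigma}\frac{\|f\|_{L^2(\Omega)}}{\|f\|_{L^2(\Sigma)}}\in[0,\infty].
\end{equation}
Thus $K(\sigma)^{-2}$ is the least eigenvalue of the Gram matrix of the traces. We use two alternative assumptions on the patch.

\begin{assumption}\label{A1}
No non-empty open subset of $\Sigma$ is a real-analytic hypersurface.
\end{assumption}

As is well known, this holds for a residual set of $C^p$ graphs, $2\le p\le\infty$. The second assumption refers to an explicit curve. Fix $p\in\{3,4,\dots\}\cup\{\infty\}$ and a real $\chi_0\in C_c^\infty(-\frac14,\frac14)$ equal to $1$ on $[-\frac18,\frac18]$. Let $J$ run through the powers of two, and set
\[
k_J=J^{12},\qquad a_J=J^{-12p}\ \ (p<\infty),\qquad a_J=J^{-\log J}\ \ (p=\infty).
\]
Consider the curve in $\C=\R^2$ given by
\begin{equation}\label{curve}
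t\longmapsto t-i\sum_{J\ge J_1}\chi_0(Jt-1)\,\frac{a_J}{k_J}\,e^{ik_J(t-1/J)},\qquad t\in\R .
\end{equation}
The terms have disjoint supports, and the $C^m$ norm of the $J$th term is $O(a_Jk_J^{m-1})$. For large $J_1$ the curve is therefore the graph of a function $\eta\in C^p(\R)$, and $\eta\to0$ in $C^p$ as $J_1\to\infty$. It is a straight line carrying a sequence of ever finer trochoidal gratings.

\begin{assumption}\label{A2}
The patch is engraved. That is, in suitable Euclidean coordinates $x=(x_1,x'',x_n)\in\R\times\R^{n-2}\times\R$ we have $0\in\Sigma$, and $\Omega$ coincides near $0$ with $\{x_n>\eta(x_1)\}$.
\end{assumption}

Any patch can be engraved. Write it locally as $x_n=h(x')$ with $h(0)=0$ and $\nabla h(0)=0$, and replace $h$ by $(1-\zeta(x'/r))h+\zeta(x'/r)\eta(x_1)$, where $\zeta$ is a cutoff equal to $1$ near $0$. Taking $r$ small and then $J_1$ large makes the change arbitrarily small in $C^1$. If the patch was flat, the change is arbitrarily small in $C^p$.

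Our main result, Theorem~\ref{main}, says that under Assumption~\ref{A2}
\begin{equation}\label{SI}
\sum_{-\lambda_j\le\sigma^2}c_j^2\ \le\ e^{C\sigma\log^\iota\sigma}\int_\Sigma\Big|\sum_{-\lambda_j\le\sigma^2}c_j\phi_j\Big|^2,\qquad \sigma\ge2,
\end{equation}
where $\iota=1$ if $p<\infty$ and $\iota=2$ if $p=\infty$. We know of no earlier example of a patch with such a property. By Lemma~\ref{lower}, no patch does better than $e^{c\sigma}$, and analytic patches do no better than $\exp(c\sigma^{n/(n-1)})$. Under Assumption~\ref{A1} we prove the qualitative counterpart, Theorem~\ref{uniq}: $K(\sigma)$ is always finite, and one snapshot $y(\cdot,T)$ determines the uncontrolled solution.

The qualitative result rests on the principle that overdetermined data force a boundary to be analytic. This comes from Kinderlehrer and Nirenberg \cite{KN}; see \cite{Williams,CV,Boulard} for its use in the Pompeiu problem, in scattering and in generic spectral theory. Here it is needed for the infinite system satisfied by $f,\Delta f,\Delta^2f,\dots$. The idea of looking for a smooth curve that is as thick as an open set was suggested by the non-pluripolar curve of Diederich and Forn\ae ss \cite{DF}. However, eigenfunctions need not extend holomorphically across our boundary, and the mechanism behind \eqref{SI} is different. On an insulated trochoid, the $m$th spatial harmonic of the temperature is, to leading order, a non-zero multiple of its $m$th time derivative.

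Section 2 contains the free boundary lemma, which is applied to the state feedback in Section 3. Section 4 analyzes a single grating. Section 5 proves \eqref{SI} and constructs the observer. Section 6 lists what remains open. Estimates that do not depend on the engraving are collected in the Appendix.

In what follows, $\|\cdot\|$ is the norm of $L^2(\Omega)$ and $\Pi_\sigma$ is the orthogonal projection onto $E_\sigma$. Balls and half-balls are denoted by $B_r$ and $B_r^+$. The constants $C,c>0$ and $\vartheta\in(0,1)$ may change from line to line. They may depend on the geometry, but never on $\sigma$, $J$ or the solution.

\section{Preliminaries for full state feedback design}

We call $f=\sum c_j\phi_j$ \emph{admissible} if $\sum c_j^2e^{r\sqrt{-\lambda_j}}<\infty$ for all $r>0$. Its \emph{lift} is
\begin{equation}\label{lift}
F(x,\tau)=\sum_jc_j\cosh\big(\tau\sqrt{-\lambda_j}\big)\phi_j(x)=\sum_{m\ge0}\frac{(-\tau^2)^m}{(2m)!}A^mf(x).
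\end{equation}
Elements of $E_\sigma$ and of the range of $e^{TA}$, $T>0$, are admissible. If $f$ is admissible, so is $Af$. The lift is harmonic in $\Omega\times\R$ and satisfies $\partial_\nu F=0$ on $\Sigma\times\R$. It is entire in $\tau$ with values in every $D(A^m)$. By local elliptic regularity, it is also entire with values in $W^{2,q}$ near each point of $\Sigma$, for every $q<\infty$. In particular, $F$ is $C^1$ up to $\Sigma\times\R$.

\begin{lemma}\label{FB}
Let $f$ be admissible and vanish on $\Sigma$. If $(Af)(x_0)\neq0$ at a point $x_0\in\Sigma$, then $\Sigma$ is real-analytic near $x_0$.
\end{lemma}

\begin{proof}
Choose coordinates in which $x_0=0$ and $\Omega=\{x_n>h(x')\}$ near $0$, with $h(0)=0$ and $\nabla h(0)=0$. Let $g=Af$, normalized by $g(0)=1$, and let $G$ be its lift.

\emph{Step 1: hodograph transform.} On $\Sigma$ we have $\nabla f=0$. Each $\partial_if$ thus solves a Dirichlet problem with zero boundary values and bounded right-hand side $\partial_ig$. Hence it is $C^{1,\gamma}$ near $0$ for all $\gamma<1$. On $\Sigma$, the symmetric matrix $D^2f$ annihilates tangent vectors and has trace $g$, so $D^2f=g\,\nu\otimes\nu$. Consequently $v=\partial_nf$ satisfies $\nabla v(0)=e_n$ and
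\[
\operatorname{div}(\nabla v-ge_n)=0\ \text{ in }\Omega,\qquad v=0,\quad(\nabla v-ge_n)\cdot\nu=0\ \text{ on }\Sigma .
\]
The map $x\mapsto\xi=(x',v(x))$ sends $\overline\Omega$ locally onto $\{\xi_n\ge0\}$. Write its inverse as $x_n=\xi_n+\varphi(\xi)$, and put $H(\xi,\tau)=G(x(\xi),\tau)-1$. Then $\varphi(\xi',0)=h(\xi')$, and $\varphi$, $\nabla\varphi$, $H$ vanish at the origin. Changing variables in the weak equations for $v$ and $G$, we find that the fields
\begin{equation}\label{fields}
\mathbf b=\nabla\varphi+H(\cdot,0)e_n-\frac{\nabla\varphi\cdot\nabla\varphi}{1+\partial_n\varphi}\,e_n,\qquad
\mathbf c=\big(I+S_0(\nabla\varphi)\big)\nabla_{\xi,\tau}H
\end{equation}
are weakly divergence free, with zero normal component on $\{\xi_n=0\}$. Here $S_0$ is a rational matrix function with $S_0(0)=0$.

Fix $q=2n+2$ and a smooth domain $D$ with $B_2^+\subset D\subset B_3^+$, and let $Q=D\times(-2,2)$. The system is unchanged if $(\varphi,H)$ is replaced by $(\varphi(r\xi)/r,H(r\xi,r\tau))$. We may therefore assume that $(\varphi,H)$ is as small as we please in
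\[
\mathcal X=C^{1,1/2}(\overline D)\times W^{1,q}(Q).
\]
Note that $W^{1,q}(Q)\subset C^{1/2}(\overline Q)$.

\emph{Step 2: translations as parameters.} We adapt the parameter trick of \cite{Angenent}. Take $\chi\in C_c^\infty(B_1)$ and $\zeta\in C_c^\infty(-1,1)$ with $\chi(0)=\zeta(0)=1$ and $0\le\zeta\le1$. For small $\alpha\in\R^{n-1}\times\{0\}$, put
\[
\varphi_\alpha(\xi)=\varphi(\xi+\chi(\xi)\alpha),\qquad H_\alpha(\xi,\tau)=H(\xi+\chi(\xi)\zeta(\tau)\alpha,\tau).
\]
These changes of variables preserve $D$ and $Q$. In the weak equations they turn \eqref{fields} into
\begin{align*}
\mathbf b_\alpha&=\nabla\varphi_\alpha+H_\alpha(\cdot,0)e_n+P\big(\xi,\alpha,\nabla\varphi_\alpha,H_\alpha(\cdot,0)\big),\\
\mathbf c_\alpha&=\nabla H_\alpha+S\big(\xi,\tau,\alpha,\nabla\varphi_{\zeta(\tau)\alpha}(\xi)\big)\nabla H_\alpha .
\end{align*}
The functions $P$ and $S$ are smooth in $(\xi,\tau)$ and holomorphic in their other arguments near $0$. At $\alpha=0$ they reduce to the quadratic term of $\mathbf b$ and to $S_0$, respectively.

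The change of variables alters a test function only inside $B_1$, where the weak equation holds. Hence $\int_D(\mathbf b_\alpha-\mathbf b)\cdot\nabla\psi=0$ for \emph{all} $\psi\in C^1(\overline D)$. The same is true of $\mathbf c_\alpha-\mathbf c$ on $Q$.

Fix $\xi^*\in D\setminus B_1$. For a field $V$, let $\mathcal N_DV$ be the function that vanishes at $\xi^*$ and satisfies $\int_D(\nabla\mathcal N_DV-V)\cdot\nabla\psi=0$ for all $\psi$. Define $\mathcal N_Q$ in the same way, with the point $(\xi^*,0)$. The Schauder and $L^q$ estimates for the Neumann problem show that $\mathcal N_D:C^{1/2}\to C^{1,1/2}$ and $\mathcal N_Q:L^q\to W^{1,q}$ are bounded; for $Q$ one first reflects across $\tau=\pm2$. We obtain
\begin{equation}\label{fix}
\begin{aligned}
\varphi_\alpha&=\varphi-\mathcal N_D\big[(\mathbf b_\alpha-\nabla\varphi_\alpha)-(\mathbf b-\nabla\varphi)\big],\\
H_\alpha&=H-\mathcal N_Q\big[(\mathbf c_\alpha-\nabla H_\alpha)-(\mathbf c-\nabla H)\big].
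\end{aligned}
\end{equation}

Regard \eqref{fix} as a fixed point equation for a bounded continuous $\mathcal X$-valued family on $\{|\alpha|<\delta\}$. For small families and small $\delta$, the first line has a bounded Lipschitz constant with respect to $H_\alpha$, and the other three partial Lipschitz constants are as small as we please. Here we use that the coefficient $S$ is needed only in $L^\infty(Q)$. So the map is a contraction for the norm $\sup_\alpha\|\varphi_\alpha\|_{C^{1,1/2}}+M\sup_\alpha\|H_\alpha\|_{W^{1,q}}$, with $M$ large and fixed. It moves the constant family $(\varphi,H)$ by $O(\delta)$. For small $\delta$ it thus preserves a fixed small ball around that family. By the smallness arranged in Step 1, this ball contains the actual family $(\varphi_\alpha,H_\alpha)$.

The same estimates hold for bounded holomorphic families on the complex ball $\{|\alpha|<\delta\}$. By uniqueness, the holomorphic fixed point restricts to the actual family for real $\alpha$. Hence $h(\alpha')=\varphi_\alpha(0)$ is analytic.
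\end{proof}

\section{State feedback}

We first settle the independence of the traces.

\begin{theorem}\label{uniq}
Under Assumption~\ref{A1}, the operator $B^*e^{TA}$ is injective on $L^2(\Omega)$ for every $T>0$. In other words, a solution of \eqref{sys} with $u=0$ and $y(\cdot,T)=0$ vanishes identically. In particular, the functions $\phi_j|_\Sigma$, $j\ge1$, are linearly independent, and $K(\sigma)<\infty$ for all $\sigma$.
\end{theorem}

\begin{proof}
Let $f=e^{TA}w_0$ vanish on $\Sigma$. Lemma~\ref{FB} and induction show that $A^mf=0$ on $\Sigma$ for all $m$. By \eqref{lift}, the lift $F$ has zero Cauchy data on $\Sigma\times\R$. Its extension by zero across $\Sigma\times\R$ is harmonic, so $F\equiv0$ and $w_0=0$. The last assertion follows because $E_\sigma$ lies in the range of $e^{TA}$.
\end{proof}

Whenever $K(\sigma)<\infty$, let $R_\sigma:L^2(\Sigma)\to E_\sigma$ be the least squares inverse of $B^*|_{E_\sigma}$. Then
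\begin{equation}\label{R}
R_\sigma B^*=I\ \text{ on }E_\sigma,\qquad\|R_\sigma\|=K(\sigma).
\end{equation}
In the spirit of \cite{Barbu,Xiang}, we use the feedback
\begin{equation}\label{fb}
u(\cdot,t)=-\sigma^2R_\sigma^*\Pi_\sigma w(\cdot,t).
\end{equation}

\begin{theorem}\label{stab}
Let $\sigma\ge2$ and $K(\sigma)<\infty$. For every $w(\cdot,0)\in L^2(\Omega)$, the closed-loop system \eqref{sys}, \eqref{fb} has a unique solution in $C([0,\infty);L^2(\Omega))$, and
\[
\|w(\cdot,t)\|\le C\big(1+\sigma K(\sigma)\big)e^{(\mu-\sigma^2/2)t}\|w(\cdot,0)\|,
\]
with $C$ independent of $\sigma$ and $\mu$.
\end{theorem}

\begin{proof}
After multiplying $w$ and $u$ by $e^{-\mu t}$, we may take $\mu=0$. Let $z_j=\langle w,\phi_j\rangle$. For $\phi_j\in E_\sigma$, \eqref{R} gives
\[
\dot z_j=\lambda_jz_j+\langle u,B^*\phi_j\rangle_{L^2(\Sigma)}=(\lambda_j-\sigma^2)z_j .
\]
This determines $\Pi_\sigma w$ and $u$, and $\|u(t)\|_{L^2(\Sigma)}\le\sigma^2K(\sigma)e^{-\sigma^2t}\|w(0)\|$. The remainder $v=(I-\Pi_\sigma)w$ solves a well-posed open-loop problem. The trace and Poincar\'e inequalities give
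\[
\frac d{dt}\|v\|^2\le-2\|\nabla v\|^2+C\|u\|_{L^2(\Sigma)}\|\nabla v\|\le-\sigma^2\|v\|^2+C\|u\|_{L^2(\Sigma)}^2 .
\]
Integration finishes the proof.
\end{proof}

\begin{remark}
Stabilizability itself is known without any assumption on the traces \cite{MF}. What Theorem~\ref{uniq} adds is that the independence hypothesis discussed in \cite[Remark 3.1]{MF} holds on every nowhere analytic patch, for all $\mu$ at once and whatever the rest of the domain is. The gain in \eqref{fb} then needs neither actuator dynamics nor pole assignment.
\end{remark}

\section{Preliminaries for observer design}

In this section $x$ and $s\ge0$ are real variables and $z=x+is$. For $0<a\le\frac12$, the map $z\mapsto z-iae^{iz}$ takes the upper half-plane conformally onto the region above a trochoid. Its conformal factor is
\begin{equation}\label{rho}
\rho=|1+ae^{iz}|^2=1+a^2e^{-2s}+ae^{-s}(e^{ix}+e^{-ix}).
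\end{equation}
The essential point is that $\rho$ contains only the harmonics $0$ and $\pm1$.

We use the following comparison principle. Let $\xi\neq0$, let $W$ be complex valued and let $V$ be real valued on $[0,L]$. If $W'(0)=V'(0)=0$, $|W(L)|\le V(L)$ and $|(\xi^2-\partial_s^2)W|\le(\xi^2-\partial_s^2)V$, then $|W|\le V$. For bounded functions on $[0,\infty)$ the condition at $L$ is dropped.

Let $U_0=1$. For $m\ge1$, let $U_m$ be the bounded solution on $[0,\infty)$ of
\[
(m^2-\partial_s^2)U_m=e^{-s}U_{m-1},\qquad U_m'(0)=0.
\]
For $0<\beta\le\frac18$, put $V_0(s)=\cosh\beta s$ and $V_m(s)=(1-\beta)^{-2m}U_m((1-\beta)s)$, $m\ge1$.

\begin{lemma}\label{prof}
For all $m\ge0$ we have
\[
\frac{e^{-ms}}{2^m(m!)^2}\le U_m\le1,\qquad U_m\le V_m,\qquad V_{m+1}\le2V_m .
\]
For $m\ge1$ we have
\begin{equation}\label{super}
(m^2-\partial_s^2)(V_m-U_m)\ge e^{-s}(V_{m-1}-U_{m-1})+\beta m^2V_m .
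\end{equation}
\end{lemma}

\begin{proof}
The lower bound follows by induction and comparison from the identity $(m^2-\partial_s^2)[(1+ms)e^{-ms}]=2m^2e^{-ms}$. Since $((m+1)^2-\partial_s^2)U_m\ge e^{-s}U_m$, we have $U_{m+1}\le U_m\le1$. This gives $V_{m+1}\le(1-\beta)^{-2}V_m\le2V_m$. Next, for $m\ge1$,
\[
\big((1-\beta)^2m^2-\partial_s^2\big)V_m=(1-\beta)^{-2(m-1)}e^{-(1-\beta)s}U_{m-1}((1-\beta)s)\ge e^{-s}V_{m-1},
\]
where for $m=1$ we used $e^{\beta s}\ge\cosh\beta s$. This implies \eqref{super}. The inequality $U_m\le V_m$ follows from \eqref{super} by induction and comparison.
\end{proof}

\begin{lemma}\label{grating}
There is an absolute constant $J_0$ with the following property. Let $J\ge J_0$ be an integer, $2^{-\sqrt J}\le a\le\frac12$, $L=J^{10}$ and $N=J^2$. Let $g_0,\dots,g_{N+1}$ be complex valued $C^2$ functions on $[-L,L]\times[0,L]$ such that
\begin{equation}\label{chain}
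\Delta g_j=\rho\,g_{j+1}\ \ (j\le N),\qquad\partial_sg_j(x,0)=0,\qquad|g_j|\le J^{-14j},\qquad|\partial_xg_j|\le1 .
\end{equation}
If $|g_0(x,0)|\le\delta:=(aJ^{-9})^J$ for $|x|\le L$, then $|g_j(x,0)|\le J^{-J}$ for $|x|\le L/2$ and $0\le j\le J$.
\end{lemma}

\begin{proof}
All constants in this proof are absolute, and $J$ is large. Set
\[
\varepsilon=J^{-7},\qquad\kappa=J^{-6},\qquad\theta=J^{-3},\qquad\beta=\frac1{8J},\qquad b=a\theta .
\]
Choose $\chi\in C_c^\infty(-L,L)$ with $\chi=1$ on $[-L/2,L/2]$ and $|\chi^{(l)}|\le\varepsilon^l$ for $0\le l\le N+1$. Such a function is obtained by convolving the indicator of $[-3L/4,3L/4]$ with $N+1$ mollifiers of width $cL/N$, because $CN/L\le\varepsilon$.

For a window $\psi\in C_c^\infty(-L,L)$ and $\xi\in\R$, define
\[
X_{j,l}(\xi,s)=\frac1{2L}\int g_j(x,s)\,\psi^{(l)}(x)\,e^{-i\xi x}\,dx,\qquad j+l\le N+1 .
\]
Then $\partial_sX_{j,l}(\xi,0)=0$. For $j+l<N$, integration by parts and \eqref{rho} give
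\begin{equation}\label{ode}
\begin{aligned}
(\xi^2-\partial_s^2)X_{j,l}(\xi)={}&-2i\xi X_{j,l+1}(\xi)+X_{j,l+2}(\xi)-(1+a^2e^{-2s})X_{j+1,l}(\xi)\\
&-ae^{-s}\big[X_{j+1,l}(\xi-1)+X_{j+1,l}(\xi+1)\big].
\end{aligned}
\end{equation}
We call $j+l$ the level. Every term on the right has a level higher by one or two, so we can argue by downward induction on the level.

\emph{Step 1: frequencies away from the integers.} Take $\psi=\chi$. We claim that
\begin{equation}\label{nonres}
|X_{j,l}(\xi,s)|\le\varepsilon^{2j+l}\,2^{j+l-N}\cosh(\kappa s/2)\qquad\text{if }\operatorname{dist}(\xi,\Z)\ge\kappa .
\end{equation}
We always have $|X_{j,l}|\le\varepsilon^{2j+l}$. So \eqref{nonres} holds at the levels $N$ and $N+1$. It also holds at $s=L$ for every level, since $\kappa L=J^4$.

Assume \eqref{nonres} at the levels above $j+l$, and let $V$ be its right-hand side for $(j,l)$. As $|\xi|\ge\kappa=J\varepsilon$, the right-hand side of \eqref{ode} has modulus at most
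\[
C(|\xi|\varepsilon+\varepsilon^2)V\le\tfrac34\xi^2V\le(\xi^2-\partial_s^2)V .
\]
Comparison proves \eqref{nonres}.

\emph{Step 2: frequencies near the integers.} Fix $|\xi_0|<\kappa$ and take $\psi=\chi e^{-i\xi_0x}$, so that $|\psi^{(l)}|\le(2\kappa)^l$. For $m\in\Z$, let $Z^m_{j,l}(s)=\theta^{-j-l}X_{j,l}(m,s)$. Then
\begin{equation}\label{apriori}
|Z^m_{j,l}|\le(2J^{-3})^{j+l}\le1,\qquad|Z^m_{0,l}(0)|\le\delta .
\end{equation}
Put $c_{j,l}=Z^0_{j,l}(0)$ if $j+l\le N+1$, and $c_{j,l}=0$ otherwise. Let $\mathsf M=\max|c_{j,l}|\le1$, let $r_q=2^{q+1-N}$, and define
\[
W^m_{j,l}=Z^m_{j,l}-(-b)^{|m|}\,c_{j+|m|,l}\,U_{|m|}.
\]
We claim that
\begin{equation}\label{key}
|W^m_{j,l}|\le\mathsf M\,b^{|m|}\big(V_{|m|}-U_{|m|}\big)+r_{j+l}V_0\qquad\text{on }[0,L].
\end{equation}
Since $|W^m_{j,l}|\le2$, this holds at the levels $N$ and $N+1$. It also holds at $s=L$ for every level, since $\cosh\beta L\ge2^N$.

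Let $q=j+l<N$ and assume \eqref{key} at all higher levels. At the levels $q+1$ and $q+2$ we then have
\begin{equation}\label{Zb}
|Z^m|\le\mathsf M\,b^{|m|}V_{|m|}+4r_qV_0 .
\end{equation}
For $m\ge1$, equation \eqref{ode} and the definition of $U_m$ give
\begin{align*}
(m^2-\partial_s^2)W^m_{j,l}={}&-be^{-s}W^{m-1}_{j+1,l}-be^{-s}Z^{m+1}_{j+1,l}\\
&-2im\theta Z^m_{j,l+1}+\theta^2Z^m_{j,l+2}-\theta(1+a^2e^{-2s})Z^m_{j+1,l}.
\end{align*}
We estimate the first term by \eqref{key}, and the others by \eqref{Zb} and $V_{m+1}\le2V_m$. This yields
\[
\big|(m^2-\partial_s^2)W^m_{j,l}\big|\le\mathsf M\,b^m\big[e^{-s}(V_{m-1}-U_{m-1})+Cm\theta V_m\big]+Cm\theta\,r_qV_0 .
\]
Now $C\theta\le\beta^2$ and $(m^2-\partial_s^2)V_0\ge\frac12m^2V_0$. By \eqref{super} and comparison, \eqref{key} follows. The case $m\le-1$ is symmetric.

For $m=0$, the function $W^0_{j,l}$ and its derivative vanish at $s=0$. By \eqref{ode} and \eqref{Zb},
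\[
|\partial_s^2W^0_{j,l}|\le C\theta(\mathsf M+r_q)V_0\le(\mathsf M+r_q)V_0'' .
\]
Two integrations give $|W^0_{j,l}|\le(\mathsf M+r_q)(V_0-1)$. This completes the proof of \eqref{key}.

\emph{Step 3: inversion.} Let $m\ge0$ and $m+l\le J$. Then $V_m(0)\le\frac43U_m(0)$ by the choice of $\beta$, and $b^mU_m(0)\ge(a/(2J^5))^J$ by Lemma~\ref{prof}. We evaluate \eqref{key} at $j=0$, $s=0$, and use the second bound in \eqref{apriori}:
\[
|c_{m,l}|\le\tfrac13\mathsf M+(2J^5/a)^J(\delta+r_J)\le\tfrac13\mathsf M+2(2J^{-4})^J .
\]
The last inequality uses $a\ge2^{-\sqrt J}$ and $r_J=2^{J+1-J^2}$. For $m+l>J$, the first bound in \eqref{apriori} gives $|c_{m,l}|\le(2J^{-3})^J$. It follows that $\mathsf M\le(2J^{-3})^J$. Since $b^{|m|}V_{|m|}(0)\le1$, \eqref{key} now yields $|Z^m_{j,0}(0)|\le\mathsf M+r_J$ for all $m\in\Z$ and $j\le J$.

Fix $j\le J$ and let $\tilde g=\chi\,g_j(\cdot,0)$. Together with Step 1, the last bound shows that the Fourier transform of $\tilde g$ is bounded on all of $\R$ by $\gamma:=4L(2J^{-3})^J$. Moreover, $\tilde g$ is Lipschitz with constant $2$. Convolving it with a Schwartz approximate identity of bandwidth $R$, we obtain $|\tilde g|\le C(\gamma R+1/R)$. The choice $R=\gamma^{-1/2}$ gives $|\tilde g|\le C\gamma^{1/2}\le J^{-J}$.
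\end{proof}

\section{Observer design}

We can now bound the reconstruction operator $R_\sigma$.

\begin{theorem}\label{main}
Under Assumption~\ref{A2}, there is a constant $C$ such that
\[
\|f\|_{L^2(\Omega)}\le e^{C\sigma\log^\iota\sigma}\,\|f\|_{L^2(\Sigma)}\qquad\text{for all }\sigma\ge2,\ f\in E_\sigma,
\]
where $\iota=1$ if $p<\infty$ and $\iota=2$ if $p=\infty$.
\end{theorem}

\begin{proof}
Let $\|f\|=1$ and $\epsilon=\|f\|_{L^2(\Sigma)}$. We may assume $\epsilon\le1$. Let $F$ be the lift of $f$. We write $X=(x_1,x_n)$, identified with $x_1+ix_n$, and $t=(x'',\tau)$. When $n=2$, the variable $x''$ is absent.

\emph{Step 1: holomorphy along the grooves.} Near the origin, $\Omega\times\R$ is invariant under translations in $t$. So every $\partial_t^\gamma F$ is harmonic there and satisfies the Neumann condition. Applying the Caccioppoli inequality on $|\gamma|$ nested balls, and then the boundary $C^1$ estimate, we get
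\[
|\partial_t^\gamma F|+|\nabla_X\partial_t^\gamma F|\le e^{C\sigma}(C|\gamma|)^{|\gamma|}
\]
in a fixed neighborhood of the origin. Thus, for $X$ near $0$, the functions $F$ and $\nabla_XF$ extend holomorphically in $t$ to a polydisc of fixed radius $2r_1$, and are bounded there by $M=e^{C\sigma}$. Since $\Delta_XF=-\Delta_tF$, Cauchy's estimates give
\begin{equation}\label{cauchy}
|\Delta_X^jf|,\ |\nabla_X\Delta_X^jf|\le M(Cj)^{2j}
\end{equation}
for $x''$ in the polydisc $\mathbb D$ of radius $r_1$. Each $\Delta_X^jf(\cdot,x'')$ satisfies the Neumann condition on the graph of $\eta$.

On $\Sigma$ near $0$, the function $f$ is Lipschitz with constant $CM$, so $|f|\le CM\epsilon^{2/(n+1)}$ there. The two-constants theorem, applied in each coordinate of $x''$, then gives
\begin{equation}\label{small}
|f(X,x'')|\le CM\epsilon^\vartheta\qquad\text{for $X$ near $0$ on the graph of $\eta$ and $x''\in\mathbb D$.}
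\end{equation}

\emph{Step 2: the $J$th grating.} Let $J$ be the power of two in $[C_*\sigma,2C_*\sigma)$, where the large constant $C_*$ will be fixed below. Write $k=k_J$, $a=a_J$ and
\[
\Phi(z)=J^{-1}+k^{-1}(z-iae^{iz}).
\]
With $L=J^{10}$ we have $L/k=J^{-2}$, which is much smaller than $1/(8J)$. By \eqref{curve}, $\Phi$ therefore maps $[-L,L]$ into the graph of $\eta$, and $[-L,L]\times(0,L]$ into the region above it. For $x''\in\mathbb D$, put
\[
g_j(z)=M^{-1}k^{-2j}(\Delta_X^jf)(\Phi(z),x'').
\]
These functions are smooth up to $s=0$, because the trochoid is smooth. They satisfy \eqref{chain}. Indeed, $|\Phi'|^2=k^{-2}\rho$, conformal maps preserve the Neumann condition, and in \eqref{cauchy} we have $Cj/k\le J^{-7}$ for $j\le J^2+1$.

Suppose that the constant in \eqref{small} satisfies
\begin{equation}\label{contra}
C\epsilon^\vartheta\le(aJ^{-9})^J .
\end{equation}
Then Lemma~\ref{grating} gives $|\Delta_X^jf(\Phi(x),x'')|\le Mk^{2j}J^{-J}$ for $j\le J$, $|x|\le L/2$ and $x''\in\mathbb D$. We expand $\Delta^j=(\Delta_X+\Delta_{x''})^j$ and use Cauchy's estimates in $x''$. For the same $j$ and $x$, and for real $|x''|\le r_1/2$, this yields
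\[
|\Delta^jf(\Phi(x),x'')|\le MJ^{-J}(k^2+CJ^2)^j\le MJ^{-J}(2k^2)^j .
\]
Insert this into the Taylor series \eqref{lift}. For $|\tau|\le1/k$, the terms with $j>J$ contribute at most $M(C/k)^{2J}$ by Step 1. Let $P\in\Sigma$ be the point with $X=\Phi(0)$ and $x''=0$. We conclude that
\[
|F|\le CMJ^{-J}\qquad\text{on }(\Gamma\cap B_{1/k}(P))\times(-1/k,1/k).
\]

\emph{Step 3: conclusion.} By Lemma~\ref{bdry} in the Appendix, the supremum of $|F|$ on this set is at least $k^{-C\sigma}=J^{-12C\sigma}$. Hence $J\le C_0\sigma$, where $C_0$ does not depend on $C_*$. We fix $C_*>C_0$. Then \eqref{contra} is false, and therefore
\[
\log(1/\epsilon)\le CJ\log(J/a_J)\le C\sigma\log^\iota\sigma.\qedhere
\]
\end{proof}

We turn to the observer. Let $0=t_0<t_1<\cdots$ be sampling times with $h_0\le t_{i+1}-t_i\le h_1$, where $0<h_0\le h_1$. Let $u\in L^\infty_{\rm loc}([0,\infty);L^2(\Sigma))$. The multiplicative trace inequality gives $\|B^*e^{tA}\|\le Ct^{-1/4}$, so $y$ is continuous in $L^2(\Sigma)$ for $t>0$. Between the sampling times, the observer state $\hat w$ solves the first three equations of \eqref{sys} with the same input $u$. At the sampling times it is corrected by
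\begin{equation}\label{obs}
\hat w(t_i^+)=\hat w(t_i^-)+R\big[y(t_i)-B^*\hat w(t_i^-)\big],\qquad i\ge1 .
\end{equation}

\begin{theorem}\label{snap}
{\rm(i)} Let Assumption~\ref{A2} hold. For each $\gamma\in(0,1)$ there is $C_\gamma$ such that, for all $0<T\le1$ and $w_0\in L^2(\Omega)$,
\begin{equation}\label{holder}
\|e^{TA}w_0\|\le\exp\Big(\frac{C_\gamma}{T}\log^{2\iota}\frac2T\Big)\,\|e^{TA}w_0\|_{L^2(\Sigma)}^{1-\gamma}\,\|w_0\|^{\gamma}.
\end{equation}

{\rm(ii)} Let Assumption~\ref{A1} or Assumption~\ref{A2} hold, and let $\omega>0$. There is a bounded finite-rank gain $R:L^2(\Sigma)\to L^2(\Omega)$ such that, for all sampling times and inputs as above and all initial states,
\begin{equation}\label{err}
\|w(t)-\hat w(t)\|\le e^{(\mu+\omega)h_1}e^{-\omega t}\|w(0)-\hat w(0)\|,\qquad t\ge0 .
\end{equation}
Under Assumption~\ref{A2} one can take $R=R_\sigma$ for any sufficiently large $\sigma$.
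\end{theorem}

\begin{proof}
The operator $I-R_\sigma B^*$ vanishes on $E_\sigma$, and $\|\nabla(I-\Pi_\sigma)e^{TA}w_0\|\le CT^{-1/2}e^{-T\sigma^2/2}\|w_0\|$. Under Assumption~\ref{A2}, Theorem~\ref{main} therefore gives
\begin{equation}\label{rec}
\|(I-R_\sigma B^*)e^{TA}\|\le T^{-1/2}\exp\big(C\sigma\log^\iota\sigma-T\sigma^2/2\big),\qquad T>0,\ \sigma\ge2 .
\end{equation}

(i) For $T\le1$ we have $C\sigma\log^\iota\sigma\le\gamma T\sigma^2/2+C_\gamma T^{-1}\log^{2\iota}(2/T)$. Put $\ell=e^{T\sigma^2/2}$ and $Y=\|e^{TA}w_0\|_{L^2(\Sigma)}$. From \eqref{R} and \eqref{rec} we get
\[
\|e^{TA}w_0\|\le\exp\Big(\frac{C_\gamma}{T}\log^{2\iota}\frac2T\Big)\big(\ell^\gamma Y+\ell^{\gamma-1}\|w_0\|\big)\qquad\text{for all }\ell\ge e^2 .
\]
If $\|w_0\|\ge e^2Y$, take $\ell=\|w_0\|/Y$, or let $\ell\to\infty$ when $Y=0$. Otherwise \eqref{holder} follows from $\|e^{TA}w_0\|\le\|w_0\|$.

(ii) We first find $R$ with
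\begin{equation}\label{gain}
\|(I-RB^*)e^{h_0A}\|\le e^{-(\mu+\omega)h_1}.
\end{equation}
Under Assumption~\ref{A2}, this follows from \eqref{rec}. Under Assumption~\ref{A1}, the operator $B^*e^{h_0A}$ is injective, so its adjoint has dense range. Each functional $\langle\cdot,\phi_j\rangle$ is then a norm limit of functionals $\langle B^*e^{h_0A}\cdot,g\rangle_{L^2(\Sigma)}$. The series $e^{h_0A}=\sum e^{h_0\lambda_j}\langle\cdot,\phi_j\rangle\phi_j$ converges in operator norm. Truncating it and approximating each functional gives \eqref{gain}.

The error $\tilde w=w-\hat w$ satisfies $\tilde w(t_{i+1}^+)=(I-RB^*)e^{(t_{i+1}-t_i)(A+\mu)}\tilde w(t_i^+)$. By \eqref{gain}, $\|\tilde w(t_i^+)\|\le e^{-\omega t_i}\|\tilde w(0)\|$. Between samples the error grows at most by the factor $e^{\mu(t-t_i)}$, and \eqref{err} follows.
\end{proof}

\begin{remark}
Estimate \eqref{holder} is the boundary counterpart of the interior one-time estimates in \cite{PW}. In a spherical shell with $\Gamma_0$ the inner sphere, it fails with any constant, because a combination of two radial eigenfunctions has zero trace. Theorem~\ref{main} also bounds the overshoot in Theorem~\ref{stab} by $e^{C\sigma\log^\iota\sigma}$ on engraved patches.
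\end{remark}

\section{Conclusions}

The traces of eigenfunctions can be linearly dependent only if the patch has an analytic piece. On a nowhere analytic patch, one snapshot of the boundary temperature determines the state. On an engraved patch it does so with H\"older stability, and the interior spectral inequality is recovered up to a logarithmic factor in the exponent.

Three questions are left open. We do not know whether the logarithm in \eqref{SI} can be removed for some patch. We have not shown that \eqref{SI} can be achieved by a $C^\infty$-small perturbation of a curved patch, since our construction first flattens a small piece. Finally, Assumption~\ref{A1} alone gives no rate for $K(\sigma)$, and it would be interesting to find the rate for a random boundary.

\section{Appendix}

The first lemma is a form of the interior spectral inequality. It is classical for a single boundary condition \cite{LR,JL}, and Carleman estimates for a smooth Dirichlet--Neumann interface are given in \cite{CR}. Since our $\Gamma_0$ is an arbitrary open set, we give a proof that needs no estimate at the interface.

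\begin{lemma}\label{interior}
Let $O\Subset\Omega\times\R$ be non-empty and open. There is $C$ such that, for $\sigma\ge2$, the lift of every $f\in E_\sigma$ satisfies $\|f\|\le e^{C\sigma}\|F\|_{L^2(O)}$.
\end{lemma}

\begin{proof}
We may assume that $\|f\|=1$ and that $\sigma$ is large. Note that $1\le\|F(\cdot,\tau)\|\le e^{\sigma|\tau|}$.

\emph{Step 1: a weighted energy estimate.} Let $d=\operatorname{dist}(\cdot,\Gamma)$, $\alpha=(n+1)/2$ and
\[
I=\iint_{\Omega\times\R}d^\alpha e^{-4\sigma|\tau|}F^2 .
\]
For $g\in E_\sigma$, the trace inequality on parallel surfaces gives $\int_{d<h}g^2\le Ch\|g\|\|g\|_{H^1}\le Ch\sigma\|g\|^2$. With $h=c/\sigma$, at least half of $\|g\|^2$ thus lies in $\{d\ge h\}$. Applying this to $g=F(\cdot,\tau)$, we get
\[
I\ge c\sigma^{-\alpha-1},\qquad\iint\zeta^2F^2\le CI,\qquad\text{where }\zeta=(d+h)^{\alpha/2}e^{-2\sigma|\tau|}.
\]
We test the equation of $F$ with $\zeta^2F$. Since $|\nabla\zeta|\le C\sigma\zeta$, this gives
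\begin{equation}\label{cacc}
\iint d^\alpha e^{-4\sigma|\tau|}|\nabla F|^2\le4\iint|\nabla\zeta|^2F^2\le C\sigma^2I .
\end{equation}

\emph{Step 2: averaging over interior balls.} Choose $R<1$ such that $\Omega$ satisfies the interior and exterior ball conditions with radius $2R$. Let $\Omega_R=\{z\in\Omega:d(z)\ge R\}$. Then
\begin{equation}\label{weight}
c\,d(x)^\alpha\le|\Omega_R\cap B_R(x)|\le C\,d(x)^\alpha,\qquad x\in\Omega .
\end{equation}
Indeed, let $d(x)<R$. The interior ball at the nearest boundary point shows that the set contains a lens of thickness $d(x)$ between two balls of radius $R$. The exterior ball shows that it lies in the part of $B_R(x)$ that protrudes by $d(x)$ from a ball of radius $3R$. Both volumes are comparable to $d(x)^\alpha$. If $d(x)\ge R$, then $x$ lies in a closed ball of radius $R$ contained in $\Omega_R$, and \eqref{weight} is clear.

For $z\in\Omega_R$, let $P_z$ be the projection onto spherical harmonics of degree at most $l$ about $z$. In $L^2(B_R(z))$ we have $\|(I-P_z)g\|\le(R/l)\|\nabla g\|$. We apply this to $F(\cdot,\tau)$ and integrate the squares over $z\in\Omega_R$ and $|\tau|<1$, with the weight $e^{-4\sigma|\tau|}$. The range $|\tau|>1$ contributes at most $Ce^{-2\sigma}$ to $I$. By \eqref{cacc} and \eqref{weight},
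\begin{equation}\label{Ibound}
I\le Ce^{-2\sigma}+C\sigma^2l^{-2}I+C\sup_{z\in\Omega_R}\|P_zF\|^2_{L^2(B_R(z)\times(-1,1))}.
\end{equation}
We take $l=\lceil C_1\sigma\rceil$, with $C_1$ so large that the middle term is at most $I/2$.

\emph{Step 3: the low angular modes.} The component of degree $m$ of $\phi_j\in E_\sigma$ is $Y(x-z)\,\mathcal J_m(\sqrt{-\lambda_j}\,|x-z|)$. Here $Y$ is a homogeneous harmonic polynomial of degree $m$, and $\mathcal J_m$ is the normalized Bessel function of order $m+n/2-1$, so that $\mathcal J_m(0)=1$ and $|\mathcal J_m|\le1$ on $\R$. On the unit sphere, $Y$ is a projection of the Taylor term of degree $m$ of $\phi_j$ at $z$. Interior derivative estimates for the harmonic function $e^{\tau\sqrt{-\lambda_j}}\phi_j$ give $\|Y\|_{L^2(S^{n-1})}\le C^{m+1}e^{\sigma}$.

As $\dim E_\sigma\le C\sigma^n$, the function $P_zF$ extends harmonically to $B_{2R}(z)\times(-2,2)$ with $L^2$ norm at most $e^{C\sigma}$. We use the interior propagation of smallness for harmonic functions (the three-ball inequality along a chain of balls, see \cite{ARRV}), first for $P_zF$ and then for $F$. Uniformly in $z\in\Omega_R$,
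\[
\|P_zF\|_{L^2(B_R(z)\times(-1,1))}\le e^{C\sigma}\|F\|^{\vartheta_1}_{L^2(B_{R/2}(z)\times(-1,1))}\le e^{C\sigma}\|F\|_{L^2(O)}^{\vartheta}.
\]
Now \eqref{Ibound} becomes $c\sigma^{-\alpha-1}\le Ce^{-2\sigma}+e^{C\sigma}\|F\|_{L^2(O)}^{2\vartheta}$, which proves the lemma.
\end{proof}

\begin{lemma}\label{bdry}
Let $\Gamma$ be $C^3$ near $0\in\Sigma$. There are $C$ and $r_0>0$ such that the following holds. If $\sigma\ge2$, $f\in E_\sigma$, $\|f\|=1$, $P\in\Gamma\cap B_{r_0}$ and $0<r<r_0$, then
\[
\sup\{|F(x,\tau)|:x\in\Gamma\cap B_r(P),\ |\tau|<r\}\ge r^{C\sigma}.
\]
\end{lemma}

\begin{proof}
We use two standard facts about solutions of $\operatorname{div}(\mathfrak a\nabla U)=0$, where $\mathfrak a$ is symmetric, Lipschitz and uniformly elliptic. Their constants depend only on the dimension and on these bounds for $\mathfrak a$.
\begin{itemize}
\item[(a)] If $\|U\|_{L^2(B_1)}\le e^{D}\|U\|_{L^2(B_{1/2})}$ with $D\ge1$, then $\|U\|_{L^2(B_r)}\ge r^{CD}\|U\|_{L^2(B_1)}$ for $r\le\frac12$. This is the iterated doubling inequality of \cite{GL}.
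\item[(b)] If $U$ is a solution in $B_1^+$ with zero conormal derivative on the flat part $B_1'$, then $\|U\|_{L^2(B_{1/4}^+)}\le C(\sup_{B_1'}|U|)^\vartheta\|U\|_{L^2(B_1^+)}^{1-\vartheta}$. This is the stability estimate for the Cauchy problem \cite{Lin,ARRV}, with the tangential gradient interpolated by the boundary $C^{1,1/2}$ estimate.
\end{itemize}
In boundary normal coordinates, the even reflection of $F$ solves such an equation in a fixed neighborhood of the origin. On a fixed ball about $(P,0)$ its norm is at most $e^{C\sigma}$. On the concentric ball of half the radius its norm is at least $e^{-C\sigma}$, by Lemma~\ref{interior}, uniformly for $P$ near $0$. By (a), its norm on the ball of radius $cr$ is at least $r^{C\sigma}$. The claim follows from (b), applied at scale $4cr$.
\end{proof}

\begin{lemma}\label{lower}
For every patch $\Sigma$ we have $K(\sigma)\ge e^{c\sigma}$ for large $\sigma$. If $\overline\Sigma$ lies in an open real-analytic part of $\Gamma$ contained in $\Gamma_1$, then $K(\sigma)\ge\exp(c\sigma^{n/(n-1)})$ for large $\sigma$.
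\end{lemma}

\begin{proof}
For each $m\ge1$, repeated mollification gives $\psi\in C_c^\infty(\Omega)$ with $\|\psi\|\ge c$ and $\|\Delta^m\psi\|\le(Cm)^{2m}$. Then $\|(I-\Pi_\sigma)\psi\|_{H^1}\le C\sigma(Cm/\sigma)^{2m}$. For $m=\lfloor c_1\sigma\rfloor$ with $c_1$ small, this is at most $e^{-c\sigma}$. Since $\psi$ has zero trace, $f=\Pi_\sigma\psi$ proves the first claim.

In the analytic case we apply the analytic boundary regularity estimates of \cite{MN} to the lift. They give finitely many charts in which the trace of each $f\in E_\sigma$ is holomorphic on the unit polydisc and bounded by $e^{C\sigma}\|f\|$, and whose real cubes of half the size cover $\overline\Sigma$. Vanishing to order $m$ at all the centers imposes at most $Cm^{n-1}$ linear conditions. By comparison with the Dirichlet problem, $\dim E_\sigma\ge c\sigma^n$. So some non-zero $f$ satisfies these conditions with $m\ge c\sigma^{n/(n-1)}$. The Schwarz lemma then gives $\|f\|_{L^2(\Sigma)}\le2^{-m}e^{C\sigma}\|f\|$.
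\end{proof}

\end{document}
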